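# A MORSE–SARD THEOREM FOR LAGRANGE REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth a system of constraints must be in order that, for almost every right-hand side, Kuhn–Tucker multipliers exist at every local optimum of every objective function. Suppose there are $n$ variables ranging over an open set, $k$ equations and finitely many inequalities, and that $d=n-\max(k,1)\ge2$. For twice continuously differentiable objectives the exact order on the Hölder scale is $1+d/2$ if $d\le4$, and $d$ if $d\ge5$. For objectives which are merely differentiable it is $d+1$, the order in Sard's theorem. Exact orders are also found for the intermediate Hölder classes of objectives and, for $C^2$ data, for the second-order necessary conditions.

**1. Introduction.** Let $D$ be an open subset of $R^n$. We study the following family of problems, indexed by the right-hand side $(a,b)\in R^m\times R^k$.

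*Problem 1.* Maximize $f(x)$ over $x\in D$ subject to
$$g_i(x)\le a_i,\quad i=1,\dots,m,\qquad\quad r_i(x)=b_i,\quad i=1,\dots,k.$$

The Kuhn–Tucker conditions may fail at a solution unless the constraints satisfy a qualification, and qualifications can seldom be checked in advance. The customary defense of the multiplier rule is that its failure is an accident, which almost any change of $(a,b)$ will remove. This paper determines the smoothness under which that defense is correct for all objective functions at once.

Qualifications weaker than linear independence of the active gradients were given by Kuhn and Tucker [11], Arrow, Hurwicz and Uzawa [2], Abadie [1], Mangasarian and Fromovitz [12] and Guignard [9]. In 1971, Gould and Tolle [7] identified the weakest one. They called the constraints *Lagrange regular* at a point if multipliers exist for every objective which is differentiable and locally maximal there. They proved that this happens exactly when the cone of tangents and the linearized cone have the same polar.

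In 1979, Spingarn and Rockafellar [17] used Sard's theorem [16] to show that linear independence holds at every feasible point for almost every right-hand side. With $d=n-\max(k,1)$, this argument needs $d+1$ derivatives or, by a refinement of Bates [3], $d$ locally Lipschitz ones. Examples going back to Whitney [18] show that less will not do for linear independence. Semialgebraic constraints have been treated by Bolte, Hochart and Pauwels [4], and generic $C^\infty$ families by Hamada, Hayano and Teramoto [10].

A dependence among the gradients need not destroy the multiplier rule, however. In 1976, Clarke [5] showed that for inequality constraints and one fixed objective, multipliers exist at global solutions for almost every right-hand side, with no higher derivatives at all. His exceptional set depends on the objective. Between these results lies the question whether Lagrange regularity itself is generic under less smoothness than linear independence requires.

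We show that the answer depends on the class of objectives. For the class used in [7] nothing is gained: the weakest qualification needs as many derivatives as linear independence. For smooth objectives and $d\ge2$, the multiplier rule is generically valid with at least one derivative fewer. There is thus a range of smoothness in which the rule is generically valid although no qualification in the sense of [7] is.

The basic estimate measures the growth of the parallel sets of a sublevel set. It combines the monotonicity used by Clarke with a device from the approximation of convex bodies, found for instance in Dudley [6]. The counterexamples are sums of functions of one variable, as in Grinberg's example [8] for Sard's theorem, with different degrees of flatness in different variables.

**2. Notation and terminology.** We assume $m+k\ge1$ and
$$d=n-\max(k,1)\ge1.$$
The words "null" and "almost every" refer to Lebesgue measure. We shall use the fact that the outer measure of an increasing union of sets is the limit of their outer measures. The open ball with center $x$ and radius $R$ is $B(x,R)$.

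Write $s>0$ as $j+\alpha$, where $j$ is an integer and $0<\alpha\le1$. Then $\Lambda^s$ denotes the class of $C^j$ maps whose derivatives of order $j$ are locally Hölder continuous with exponent $\alpha$. Thus $\Lambda^2=C^{1,1}$, and $C^s\subset\Lambda^s$ for integer $s$. For $s>1$ this class is closed under composition, and the inverse and implicit function theorems hold in it.

At a feasible point $x_0$, let $I_0=\{i:g_i(x_0)=a_i\}$. The *active* constraints are all the $r_i$ and the $g_i$ with $i\in I_0$. Put
$$K_0=\{v:\langle\nabla r_i(x_0),v\rangle=0\text{ for all }i,\ \ \langle\nabla g_i(x_0),v\rangle\le0\text{ for }i\in I_0\}.$$
The Kuhn–Tucker conditions are
$$\nabla f(x_0)=\sum_{i=1}^k\psi_i\nabla r_i(x_0)+\sum_{i\in I_0}u_i\nabla g_i(x_0),\qquad u_i\ge0.\tag{2.1}$$
By Farkas' lemma they are solvable if and only if $\langle\nabla f(x_0),v\rangle\le0$ for all $v\in K_0$.

DEFINITION 1. Let $1<q\le2$. The right-hand side $(a,b)$ is *$q$-regular* if (2.1) is solvable for every $f\in\Lambda^q$ and every local solution $x_0$ of Problem 1. It is *1-regular* if the same holds with $f$ required only to be continuous, and differentiable at $x_0$.

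Thus 1-regularity is Lagrange regularity at every feasible point.

DEFINITION 2. Let $g,r\in C^2$. The right-hand side is *second-order regular* if, for every $f\in C^2$ and every local solution $x_0$, (2.1) has a solution for which the Hessian of $f-\sum\psi_ir_i-\sum u_ig_i$ at $x_0$ is nonpositive on
$$\{v\in K_0:\langle\nabla f(x_0),v\rangle=0\}.$$

The requirements of both definitions are met at any point where the active gradients are linearly independent [7], [14, Chap. 12].

For a unit vector $\nu$, an exponent $1<q\le2$ and $C>0$, let
$$\Pi(x,\nu,C)=\{y:\langle\nu,y-x\rangle>C|y-x|^q\}.$$
This set is nonempty, open and convex, and it shrinks to $x$ as $C\to\infty$. For $q=2$ it is a ball with $x$ on its boundary.

DEFINITION 3. A point $x$ is *$q$-exposed* for a real function $h$ if $h\ge h(x)$ on $\Pi(x,\nu,C)$ for some $\nu$ and all large $C$.

**3. Statement of the theorems.** Define
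$$\sigma(d,q)=\begin{cases}1+d/q,& d\le2q,\\ \max(d,\ 1+d/q),& d>2q.\end{cases}$$

THEOREM 1. *Let $1\le q\le2$ and $s>1$.*

(i) *If $s\ge\sigma(d,q)$, $s\ge q$ and $g,r\in\Lambda^s$, then almost every right-hand side is $q$-regular.*

(ii) *If $s<\sigma(d,q)$, then there are $g,r\in\Lambda^s$ on $R^n$ and a nonempty open set of right-hand sides none of which is $q$-regular. When $q=2$, the failure is exhibited by linear objectives.*

For $d\ge2$ the hypothesis $s\ge q$ follows from $s\ge\sigma(d,q)$, so the latter condition is necessary and sufficient. The order $\sigma(d,2)$ applies to every class of objectives between the linear functions and $C^{1,1}$. The two extreme cases compare as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| differentiable objectives | 3 | 4 | 5 | 6 | 7 | 8 |
| smooth objectives | 2 | 5/2 | 3 | 5 | 6 | 7 |

THEOREM 2. *Let $s\ge2$. Put $\sigma_2=n-1$ if $k=0$, and $\sigma_2=n-k+1$ if $k\ge1$.*

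(i) *If $s\ge\sigma_2$ and $g,r\in C^2\cap\Lambda^s$, then almost every right-hand side is second-order regular.*

(ii) *If $s<\sigma_2$, then there are $g,r\in C^2\cap\Lambda^s$ on $R^n$ and a nonempty open set of right-hand sides none of which is second-order regular.*

By the case $q=1$ of Theorem 1, every condition lying between linear independence and Lagrange regularity becomes generic at the same order $d+1$. The positive half of this case is the theorem of Sard and Bates.

For example, there is a $C^2$ inequality in three variables for which every such condition fails somewhere, for each right-hand side in an interval. Nevertheless, for almost all of those right-hand sides, the first- and second-order necessary conditions hold at every local solution for every $C^2$ objective.

**4. Proof of the theorems.** The first two lemmas belong to the classical theory of critical values (Morse [13], Norton [15], Bates [3]). We include proofs because the limiting exponents are needed.

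LEMMA 4.1. *Let $s>1$, and let $h\in\Lambda^s$ map an open subset of $R^N$ into $R^c$. The set where the derivative of $h$ vanishes is a countable union of sets on each of which, for some $C$,*
$$|h(x)-h(y)|\le C|x-y|^s.\tag{4.1}$$

*Proof.* We first establish the following assertion for $t>0$ and $A\subseteq R^N$.

(∗) $A$ is a countable union of sets $\chi(A^*)$, where $\chi$ is a bi-Lipschitz $C^1$ map from an open ball of dimension at most $N$ into $R^N$, and $A^*$ is a subset of that ball with the following property. If $w\in A^*$, and $u$ is a $\Lambda^t$ function near $\chi(w)$ which vanishes on $A$ there, then $u(\chi(z))=O(|z-w|^t)$ as $z\to w$.

This is clear if $N=0$ or $t\le1$, and we use induction on $N+\lceil t\rceil$. Let $A_1$ consist of those $x\in A$ such that every $\Lambda^t$ function vanishing on $A$ near $x$ has zero gradient at $x$. Decompose $A_1$ by (∗) with exponent $t-1$. The partial derivatives of $u$ vanish on $A_1$ near $\chi(w)$, so $\nabla u(\chi(z))=O(|z-w|^{t-1})$. Integration along the segment from $w$ to $z$ gives the required bound.

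Near a point of $A\setminus A_1$, the implicit function theorem places $A$ in the image of a bi-Lipschitz $\Lambda^t$ map $\gamma$ defined on a ball in $R^{N-1}$. Apply (∗) to $\gamma^{-1}(A)$ and compose with $\gamma$, passing to smaller balls where necessary. Countably many such neighborhoods suffice. This proves (∗).

Now let $A$ be the set in the lemma and $t=s-1$, and let $u$ range over the partial derivatives of $h$. One more integration gives $h(\chi(z))-h(\chi(w))=O(|z-w|^s)$ for $w\in A^*$. Divide $A^*$ according to the constant and the radius of validity of this estimate, and then into sets of diameter less than that radius. This gives (4.1).

LEMMA 4.2. *Suppose $A\subseteq R^p$ and $h:A\to R^c$ satisfies (4.1), where $s>1$ and $cs\ge p$. Then $h(A)$ is null.*

*Proof.* We may assume $p\ge1$ and, extending $h$ by continuity, that $A$ is compact. Suppose a subset of $A$ is covered by cubes of side at most 1 and total volume $V$, and that (4.1) holds for its points in each cube with constant $\varepsilon$. Then its image has outer measure at most $C'\varepsilon^cV$. In particular, null sets have null images, and only density points of $A$ need be considered.

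Let $x$ be a density point and $N$ a positive integer. Every $y\in A$ sufficiently near $x$ can be reached from $x$ through points of $A$ in $N$ steps of length at most $3|x-y|/N$. Hence
$$|h(x)-h(y)|\le3^sCN^{1-s}|x-y|^s.$$
For each $\varepsilon>0$, the density points therefore form an increasing union of sets $A_i$ on which (4.1) holds with constant $\varepsilon$ whenever $|x-y|<1/i$. Their image has outer measure at most $C''\varepsilon^c$. Let $\varepsilon\to0$ to complete the proof.

The next lemma is the source of the exponent $1+d/q$.

LEMMA 4.3. *Let $h$ be a continuous real function on an open subset of $R^{d+1}$, $d\ge1$. Let $1<q\le2$ and $s\ge1+d/q$. Let $Z$ be the set of $q$-exposed points $x$ at which $h(y)-h(x)=O(|y-x|^s)$. Then $h(Z)$ is null.*

*Proof.* We may take $s=1+d/q$. The assertion is local, so we restrict $x$ to a closed ball $X$ and suppose $h$ bounded and continuous on $R^{d+1}$. Fix $C\ge1$ and a unit vector $e$. Let $A$ be the compact set of pairs $(x,\nu)$, with $x\in X$ and $|\nu|=1$, such that
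$$\langle\nu,e\rangle\ge\tfrac12,\qquad h\ge h(x)\text{ on }\Pi(x,\nu,C),\qquad |h(y)-h(x)|\le C|y-x|^s\text{ for all }y.$$
Countably many choices of $C$ and $e$ account for all of $Z\cap X$. It is thus enough to show that the values $h(x)$, $(x,\nu)\in A$, form a null set.

For $\delta>0$ put
$$R=\frac{\delta^{2/q-1}}{4C^2},\qquad M_R(w)=\min_{|y-w|\le R}h(y).$$
Since $\delta/R\to0$ as $\delta\to0$, we may assume $28\delta\le R\le1$. From the inequality $C\tau^q\le1+C^2\tau^2$, $\tau\ge0$, we obtain
$$C|y-x|^q\le\delta+\frac{|y-x|^2}{4R}.$$

Let $(x,\nu)\in A$, and set $z=x+R\nu$ and $z^*=x+2R\nu$. If $h(y)<h(x)$, then $y\notin\Pi(x,\nu,C)$, and so
$$|y-z^*|^2=|y-x|^2-4R\langle\nu,y-x\rangle+4R^2\ge4R^2-4R\delta\ge(2R-2\delta)^2.$$
Thus $h\ge h(x)$ on $B(z^*,2R-2\delta)$.

Suppose now that a point $y$ and a number $\lambda>0$ satisfy
$$|y-(z+8\delta e)|\le R,\qquad h(y)\le h(x)+\lambda.\tag{4.2}$$
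Since $|R\nu-8\delta e|^2\le R^2-8R\delta+64\delta^2\le(R-3\delta)^2$, we have $|y-z^*|\le2R-3\delta$. Hence the lens
$$\Gamma=B(z^*,R-2\delta)\cap B(y,R)$$
has thickness at least $\delta$. It contains a cylinder of height $\delta/2$ whose radius is a fixed multiple of $\sqrt{R\delta}=\delta^{1/q}/(2C)$. Consequently
$$\operatorname{vol}\Gamma\ge\kappa\delta^s,\qquad h(x)\le M_R\le h(x)+\lambda\ \text{ on }\Gamma,$$
where $\kappa>0$ depends only on $C$ and $d$.

Lenses belonging to values $h(x)$ more than $\lambda$ apart are therefore disjoint. Suppose each pair in a set $A'\subseteq A$ admits a point $y$ as in (4.2), for the same $\delta$ and $\lambda$, and that the lenses lie in an open set $G$. A maximal family of values more than $\lambda$ apart has at most $\operatorname{vol}G/(\kappa\delta^s)$ members. Hence the values belonging to $A'$ have outer measure at most
$$\frac{2\lambda\operatorname{vol}G}{\kappa\delta^s}.\tag{4.3}$$

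We shall make either $\lambda/\delta^s$ or $\operatorname{vol}G$ small. Let $R_0=\lim_{\delta\to0}R$, which is $1/(4C^2)$ if $q=2$ and $0$ otherwise. Put $z_0=x+R_0\nu$ and $M=M_{R_0}$, and let $Y$ be the compact set of all the points $z_0$. The closed ball of radius $R_0$ about $z_0$ contains $x$ and lies in the closure of $\Pi(x,\nu,C)$. Therefore
$$M(z_0)=h(x),\qquad M(z_0+te)\le h(x+te)\le M(z_0)+Ct^s\quad(t\ge0).\tag{4.4}$$
Let $Y_1$ be the set of points of $Y$ at which $Y$ has linear density one in the direction $e$. By Fubini's theorem, $Y\setminus Y_1$ is null.

Suppose $z_0\in Y_1$. Given $N$, for all small $t$ there is a partition $0=t_0<\dots<t_N=t$ with steps at most $2t/N$ and with $z_0+t_ie\in Y$ for $i<N$. Applying (4.4) to each step gives
$$M(z_0+te)-M(z_0)\le2^sCN^{1-s}t^s.$$
Thus, for any $\varepsilon>0$, we have $M(z_0+8\delta e)\le h(x)+\varepsilon\delta^s$ for all small $\delta$. A point $y$ attaining this minimum satisfies (4.2) with $\lambda=\varepsilon\delta^s$, because $|z-z_0|=R-R_0$. Apply (4.3) to the pairs for which this holds whenever $\delta<1/i$, taking for $G$ a fixed bounded neighborhood of $X$ which contains all the lenses. Let $i\to\infty$ and then $\varepsilon\to0$. The values belonging to $Y_1$ form a null set.

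For the remaining pairs take $y=x+8\delta e$ and $\lambda=C(8\delta)^s$. A point $w\in\Gamma$ then has $|w-z^*|<R$ and $|w-x|<R+8\delta$. The parallelogram law gives $|w-z|^2\le8R\delta+32\delta^2$, so $\Gamma$ shrinks uniformly to $z_0$ as $\delta\to0$. Let $G$ be an open set containing $Y\setminus Y_1$. Apply (4.3) to the pairs with $B(z_0,1/i)\subseteq G$, and let $i\to\infty$. The remaining values have outer measure at most $2\cdot8^sC\operatorname{vol}G/\kappa$. Since $\operatorname{vol}G$ is arbitrarily small, the lemma is proved.

LEMMA 4.4. *Let $h\in\Lambda^s$ be a real function on an open subset of $R^{d+1}$, $d\ge1$, where $1<q\le2$ and $s\ge\sigma(d,q)$. Then the values of $h$ at its $q$-exposed critical points form a null set.*

*Proof.* We may assume $s=\sigma(d,q)=j+\alpha$. Lemma 4.3 disposes of the points at which all derivatives of orders $1,\dots,j$ vanish. At any other critical point, some derivative of order less than $j$ vanishes and has a nonzero gradient. These points lie in countably many $C^1$ hypersurfaces. If $s\ge d$, their image is null by Lemma 4.1 and by Lemma 4.2 applied in bi-Lipschitz charts of the hypersurfaces.

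There remains the case $s=1+d/q<d\le2q$. Here $d$ is 3 or 4, $2<s\le3$, and $s\ge d-1$. Moreover,
$$s-1\ge d/2,\qquad q':=\min(q,s-1)\ge d/2>1.\tag{4.5}$$
The points still to be treated have a nonzero Hessian $H$. Those where $H$ has rank at least two lie in countably many $C^1$ manifolds of dimension $d-1$, and Lemmas 4.1 and 4.2 apply again.

If $H$ has rank one, one of its diagonal entries is nonzero. Near the point, the zero set $\Sigma$ of the corresponding partial derivative is the graph of a function $\mu\in\Lambda^{s-1}$ of the other $d$ variables. It suffices to consider a compact part of one such graph. At a critical point $x\in\Sigma$ where $H$ has rank one, the tangent space of $\Sigma$ is $\ker H$. For $y\in\Sigma$, the component of $y-x$ normal to this space is $O(|y-x|^{s-1})$, uniformly. Let $\nu$ and $C$ be as in Definition 3.

First consider the points for which $\nu$ is normal to $\Sigma$, with a fixed $C$. Let $x\ne y$ be two of them, sufficiently close, and let $\nu$ belong to $x$. If $C_1$ is a large constant and $t=C_1|y-x|^{q'}$, then $y+t\nu\in\Pi(x,\nu,C)$. Since $\nabla h(y)=0$,
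$$h(x)\le h(y+t\nu)\le h(y)+C_2|y-x|^{2q'}.$$
The roles of $x$ and $y$ may be interchanged. As $2q'\ge d$, Lemma 4.2 shows that these points have a null image.

Next suppose $\nu$ is not normal to $\Sigma$. Write the points of $\Sigma$ as $y=(y',\mu(y'))$, and put $W(y')=h(y)$. Then
$$W(y')-W(x')=\tfrac12\langle H(y-x),y-x\rangle+O(|y-x|^s)=O(|y'-x'|^s),$$
because $2(s-1)\ge s$. Also
$$\langle\nu,y-x\rangle=\langle\nu',y'-x'\rangle+O(|y'-x'|^{s-1})$$
for some $\nu'\ne0$, so $x'$ is $q'$-exposed for $W$. By (4.5), $(s-1)q'\ge d^2/4\ge d-1$. Lemma 4.3 therefore applies to $W$, with $d-1$ and $q'$ in place of $d$ and $q$. This completes the proof.

We can now prove the positive statements.

*Proof of Theorem* 1(i). Let $F:D\to R^p$ consist of all the $r_i$ and some of the $g_i$, with $p\ge1$. Then $n-p\le d$. Near a point where $F$ has rank $p-c$, choose $p-c$ components with independent gradients as the first coordinates $\xi$ of a $\Lambda^s$ chart $(\xi,\eta)$ onto a product of balls. After its components are reordered,
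$$F=(\xi,h(\xi,\eta)),\qquad \eta\in R^{n-p+c},\quad h\in R^c.\tag{4.6}$$
In this chart the rank is $p-c$ exactly where $D_\eta h=0$. Countably many charts cover all points of that rank.

Lemmas 4.1 and 4.2 apply to $h(\xi,\cdot)$ for each $\xi$. The image of $\{D_\eta h=0\}$ is a countable union of compact sets, so Fubini's theorem gives the following form of the theorem of Sard and Bates.

(S) *If $c\ge1$ and $s\ge1+(n-p)/c$, the points where $F$ has rank $p-c$ have a null image.*

If $q=1$, then $s\ge1+d$ and (S) applies for every $c\ge1$. The active gradients are then independent at every feasible point for almost every $(a,b)$, and the proof is finished.

Let $q>1$. Since $s\ge1+d/2$, (S) applies for every $c\ge2$. For $c=1$, consider the points of a chart at which $D_\eta h=0$ and $\eta$ is $q$-exposed for $h(\xi,\cdot)$ or for $-h(\xi,\cdot)$. They form a countable union of compact sets, because for fixed $C$ the inequality in Definition 3 is preserved under limits of $(\xi,\eta,\nu)$. If $n-p\ge1$, their image is null by Lemma 4.4 and Fubini's theorem, since $\sigma(n-p,q)\le\sigma(d,q)$. If $n-p\le0$, it is null by (S).

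Discard every $(a,b)$ whose components corresponding to some $F$ lie in one of these null sets. We show that the other right-hand sides are $q$-regular.

Suppose $f\in\Lambda^q$ has a constrained local maximum at $x_0$ and (2.1) is not solvable. Let $L$ be the common kernel of the active gradients. We select $F$ as follows, writing $V=\ker DF(x_0)$.

If $\nabla f(x_0)$ is not orthogonal to $L$, let $F$ consist of all active constraints, so that $V=L$.

Otherwise, by Farkas' lemma, the pointed polyhedral cone $K_0\cap L^\perp$ has an extreme ray whose generator $v$ satisfies $\langle\nabla f(x_0),v\rangle>0$. Let $F$ consist of the active constraints whose gradients are orthogonal to $v$. Then $V=L\oplus Rv$, and each omitted active gradient is orthogonal to $L$ and has a negative product with $v$.

In both cases $F$ includes all the $r_i$, and the differential of $f$ is nonzero on $V$. For each omitted active constraint, the differential of $-g_i$ on $V$ is a positive multiple of that of $f$.

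Because $(a,b)$ was not discarded, $F$ has rank $p-c$ at $x_0$ with $c\le1$. (An empty $F$ counts as $c=0$.) Take a chart (4.6), one of those already chosen if $c=1$, and let $x_0=(\xi_0,\eta_0)$. The slice $\xi=\xi_0$ has tangent space $V$. On this slice, $f$ and the omitted active functions $-g_i$ belong to $\Lambda^q$, since $s\ge q$. Their gradients at $\eta_0$ are positive multiples of a single unit vector $\nu$.

For large $C$, it follows that on $\Pi(\eta_0,\nu,C)$ we have $f>f(x_0)$, and that every constraint outside $F$ holds there strictly. By local optimality, none of these points is feasible. If $c=0$, this is a contradiction. If $c=1$, then $h(\xi_0,\cdot)-h(\xi_0,\eta_0)$ has no zero on the convex set $\Pi(\eta_0,\nu,C)$, and hence has constant sign there. Then $(a,b)$ was discarded, which is again a contradiction.

*Proof of Theorem* 2(i). If $k\ge1$, then $s\ge d+1$, and (S) gives linear independence for almost every right-hand side.

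Let $k=0$. Since $s\ge n-1$, (S) gives linear independence, for almost every $a$, wherever two or more constraints are active. Also $s\ge\max(2,d)\ge\sigma(d,2)$, so almost every $a$ is 2-regular. We need therefore consider only a local solution $x_0$ with a single active constraint $g_i$, at which $\nabla g_i(x_0)=\nabla f(x_0)=0$.

If $\nabla^2f(x_0)$ is negative semidefinite, the zero multiplier serves. Otherwise $f>f(x_0)$ on a small punctured double cone at $x_0$. Hence there are a unit vector $e$, from a fixed countable dense set, and a rational $\varepsilon\in(0,1)$ such that
$$g_i(y)>g_i(x_0)\quad\text{if }\ 0<|y-x_0|<\varepsilon\ \text{ and }\ |\langle e,y-x_0\rangle|\ge(1-\varepsilon)|y-x_0|.\tag{4.7}$$
Two critical points of $g_i$ satisfying (4.7) with the same $e$ and $\varepsilon$ cannot lie in each other's double cone, since each value would exceed the other. So projection along $e$ is bi-Lipschitz on any set of such points of diameter less than $\varepsilon$. By Lemmas 4.1 and 4.2, with $p=n-1$, their values form a null set. We exclude these values of $a_i$, and the proof is complete.

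The counterexamples are built from one family of functions.

LEMMA 4.5. *Let $t>1$, and let $N\ge2$ and $Q>(N+2)^t$ be integers. There are $\varphi\in\Lambda^t$ on $R$ and positive constants $C_1,C_2$ with the following property. For every sequence of digits $\omega_i\in\{0,\dots,N-1\}$ there is a point $x$ such that $\varphi(x)=\sum_{i\ge1}\omega_iQ^{-i}$ and*
$$C_1|y-x|^t\le|\varphi(y)-\varphi(x)|\le C_2|y-x|^t\qquad(|y-x|\le1).\tag{4.8}$$
*Moreover, $\varphi$ is nondecreasing.*

*Proof.* Put $\theta=Q^{-1/t}<1/(N+2)$. Place $N+2$ equally spaced closed intervals of length $\theta$ in $[0,1]$, the first beginning at 0 and the last ending at 1. Label them $-1,0,\dots,N$ and repeat the construction in each. On the resulting Cantor set, give $\varphi$ the value $\sum\omega_iQ^{-i}$ at the point with labels $\omega_i$.

A gap created at stage $i$ has length proportional to $\theta^i$. Across it $\varphi$ rises by $\beta Q^{-i}$, where $\beta=(Q-N-2)/(Q-1)>0$. Fill each gap with an affine copy of a fixed nondecreasing $C^\infty$ step which is constant near its ends. Extend $\varphi$ by constants outside $[0,1]$.

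The rises over all the gaps add up to $(N+1)/(Q-1)=\varphi(1)-\varphi(0)$. Hence $\varphi$ is an integral of a sum of smooth bumps, one in each gap. On a gap of length $\ell$ we have $\varphi^{(l)}=O(\ell^{t-l})$ for each $l\ge1$. If $t=j+\alpha$, the series for the derivatives of orders $1,\dots,j$ converge uniformly and vanish on the Cantor set. The terms of order $j$ are supported in disjoint intervals and have uniformly bounded $\alpha$-Hölder constants. Thus $\varphi\in\Lambda^t$, and Taylor's theorem gives the upper bound in (4.8).

Finally, let the labels of $x$ avoid $-1$ and $N$, and let $\theta^i\le|y-x|\le\theta^{i-1}$. A whole gap of stage $i+1$ lies between $x$ and $y$. Hence $|\varphi(y)-\varphi(x)|\ge\beta Q^{-i-1}\ge\beta Q^{-2}|y-x|^t$, which proves the lemma.

We define two functions $\rho$ of $(y,z)\in R^d\times R$.

*Example A.* Let $q>1$ and $1<t<1+d/q$. Put $N_0=\lfloor N^q\rfloor$ and $Q=N_0N^d$. Since $qt<q+d$, both $(N_0+2)^t$ and $(N+2)^{qt}$ are less than $Q$ for large $N$. Let $\varphi_0$ and $\varphi_1$ be given by Lemma 4.5 for $(t,N_0,Q)$ and $(qt,N,Q)$, and set
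$$\rho(y,z)=\varphi_0(z)+N_0\sum_{l=1}^dN^{l-1}\varphi_1(y_l).$$
Then $\rho\in\Lambda^t$. Every digit in base $Q$ has the form $\omega^0+N_0\sum N^{l-1}\omega^l$, with $0\le\omega^0<N_0$ and $0\le\omega^l<N$. Hence each $\tau\in[0,1]$ is the value of $\rho$ at a critical point $(\bar y,\bar z)$ whose coordinates satisfy (4.8). Near this point,
$$\rho\le\tau\ \Rightarrow\ z-\bar z\le C|y-\bar y|^q,\qquad\quad \rho=\tau\ \Rightarrow\ |z-\bar z|\le C|y-\bar y|^q.\tag{4.9}$$

*Example B.* Let $2\le p<t<d$. Put $Q=N^d$ with $N$ large, let $\varphi$ be given by Lemma 4.5, and set
$$\rho(y,z)=|z|^p+\sum_{l=1}^dN^{l-1}\varphi(y_l).$$
Then $\rho\in\Lambda^p$, and $\rho\in\Lambda^t$ if $p=2$. Each $\tau\in[0,1]$ is the value of $\rho$ at a critical point $(\bar y,\bar z)$ with $\bar z=0$. Near this point,
$$\rho\le\tau\ \Rightarrow\ |z-\bar z|\le C|y-\bar y|^{t/p}.\tag{4.10}$$

In both examples $C$ is independent of $\tau$. To obtain constraints for Problem 1, write $x=(w,y,z)$ with $w\in R^{n-d-1}$. If $k\ge1$, take $r=(w,\rho)$ and $g=0$. If $k=0$, take $g=(\rho,0,\dots,0)$. Consider the open set of right-hand sides for which the component $\tau$ belonging to $\rho$ lies in $(0,1)$ and the identically zero constraints are inactive. For each of them there is a feasible point $x_0=(\bar w,\bar y,\bar z)$ at which all active gradients are orthogonal to the $z$-axis.

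*Proof of Theorem* 1(ii). If $q=1$, replace it by a slightly larger exponent for which $s<1+d/q$ still holds. This only reduces the class of objectives. So let $q>1$.

If $s<1+d/q$, use Example A with $t=s$. Otherwise $d>2q$ and $s<d$, and we use Example B with $p=2$ and $t=\max(s,2q)$. By (4.9) or (4.10), the $\Lambda^q$ function
$$f=z-C|y-\bar y|^q$$
has a constrained local maximum at $x_0$. Its gradient there is the unit vector along the $z$-axis, so (2.1) fails.

If $q=2$, replace $\rho(y,z)$ by $\rho(y,z+C|y|^2)$. This change of variables turns $f$ into $z+2C\langle\bar y,y\rangle$ plus a constant. The failure is then exhibited by a linear objective.

*Proof of Theorem* 2(ii). If $k=0$, use Example B with $s<p<t<d$. If $k\ge1$, use Example A with $s<t<d+1$ and $q>1$ close to 1. The constraints belong to $C^2\cap\Lambda^s$, and their Hessians vanish at $x_0$.

Feasible points near $x_0$ satisfy $|z-\bar z|=o(|y-\bar y|)$. Hence $f=(z-\bar z)^2-|y-\bar y|^2$ has a constrained local maximum at $x_0$, with $\nabla f(x_0)=0$. The $z$-axis lies in $K_0$, and the Hessian of the Lagrangian is positive on it for every choice of multipliers. This completes the proof of the theorems.

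**5. Remarks.**

*Remark* 1. The two terms in $\sigma$ correspond to different kinds of failure. In Example A the critical points are spread in all $d+1$ directions. In Example B they lie in a hyperplane, and the feasible set has a cusp at each of them. The cusp is thin enough to be detected by a $\Lambda^q$ objective when $t\ge2q$, and this is compatible with $t<d$ only if $d>2q$. Hence the jump from 3 to 5 in the table.

There is also a jump in $q$. For $C^3$ inequalities in five variables, almost every right-hand side is 2-regular. For each $q<2$, however, $q$-regularity can fail on an open set.

*Remark* 2. Lemma 4.4 has a consequence for convex constraint sets, the setting of the necessity result in [2]. Let $h$ be quasiconvex on $R^n$, $n\ge2$. For each $x$, the set $\{h<h(x)\}$ is open and convex and omits $x$, so $h\ge h(x)$ on a half-space through $x$. Every point is therefore 2-exposed. Thus a quasiconvex function of class $\Lambda^s$ has a null set of critical values as soon as $s\ge\sigma(n-1,2)$. We do not claim that this order is sharp for quasiconvex functions.

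*Remark* 3. It is observed in [7] that replacing an equation by two inequalities does not affect Lagrange regularity. In Theorem 1, one equation and one inequality likewise require the same smoothness. In Theorem 2 the equation requires one derivative more. A level set can avoid a double cone because the function is larger on one half of the cone and smaller on the other, and the argument following (4.7) then fails. This does not conflict with the replacement, since the right-hand sides of the two inequalities would be confined to a null set.

*Remark* 4. The set $D$ has been assumed open, whereas it is arbitrary in [7]. Some such assumption is needed, because (2.1) takes no account of the boundary of $D$ and no change of $(a,b)$ moves that boundary. When $d=1$, Theorem 1 leaves undecided the range $1+1/q\le s<q$, in which the constraints are less smooth than the objectives.
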